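# The Conditional Mutual Information of VC Learning Is $O(d)$ at Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinke and Zakynthinou (2020) conjectured that every class of VC dimension $d$ has a proper learner with conditional mutual information (CMI) $O(d)$ and empirical risk $O(d/n)$ on realizable data. The conjecture is false when the distribution may depend on the sample size $n$. We prove that it holds at most sample sizes for each distribution. For every VC class, we give one proper learner such that, for every realizable distribution, its CMI and its expected number of training errors average to $O(d)$ over $n$, on a logarithmic scale. An interpolating variant has the same guarantee. The bounds concern the output classifier itself, and not only its losses. The proof bounds the leave-one-out CMI of the learner by a telescoping term and a weighted count of edges in the one-inclusion graph. We show that our bound on the density of exceptional sample sizes has the best possible order for proper learners. We also answer a question of Haghifam, Moran, Roy and Dziugaite (2022) for non-evaluated CMI: on some classes, every one-inclusion graph algorithm has CMI $\Omega(d\log(n/d))$.

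## 1. Introduction

We consider binary classification under zero–one loss. Let $\mathcal X$ be an input space, let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. A learning algorithm $\mathcal A=(\mathcal A_n)$ maps a sample $S_n\sim\mathcal D^n$ to a possibly random classifier. We write $R_n(\mathcal A)$ for its expected risk and $\hat R_n(\mathcal A)$ for its expected empirical risk. The algorithm is *proper* if its output lies in $\mathcal H$, and *interpolating* if $\hat R_n(\mathcal A)=0$. The distribution $\mathcal D$ is *realizable* if the infimum of the risk over $\mathcal H$ is zero.

Steinke and Zakynthinou [1] measure what an algorithm reveals about its sample as follows. Let $\tilde Z$ be a $2\times n$ array of i.i.d. examples. Independent uniform bits $\tilde U\in\{0,1\}^n$ select one entry of each column to form $S_n$. Then
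$$\mathrm{CMI}_n(\mathcal A)=I(\mathcal A_n(S_n);\tilde U\mid\tilde Z).$$
They prove that
$$R_n(\mathcal A)\le 2\hat R_n(\mathcal A)+\frac{3\,\mathrm{CMI}_n(\mathcal A)}{n}.\tag{1}$$
They also show that every VC class has an empirical risk minimizer with CMI at most $d\log n+2$. This misses the optimal realizable rate $d/n$ by a logarithm. They therefore conjectured that some proper learner has $\mathrm{CMI}_n=O(d)$ and $\hat R_n=O(d/n)$ [2].

Haghifam, Dziugaite, Moran and Roy [3] refuted the conjecture: for some classes, every proper learner has worst-case risk of order $d\log(n/d)/n$. Later work recovered the optimal rate by measuring only the information in the learner's *losses* on the supersample. This was done with a leave-one-out supersample in [4], and with the standard supersample by Hanneke and Wang [5]. For the information in the classifier itself, the best general bound we know of is still $O(d\log n)$. The question is listed as open in both [4] and [5], even for improper learners.

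The counterexample in [3] chooses the distribution after the sample size. We ask what happens when the distribution is chosen first.

### 1.1. Our Results

Our main tool is the non-evaluated member of the hierarchy of information measures in [4].

**Definition 1.1.** Let $Z\sim\mathcal D^{n+1}$, and let $U$ be uniform on $[n+1]$ and independent of $Z$. The *leave-one-out CMI* of $\mathcal A_n$ is
$$\mathrm{LOO}_n(\mathcal A)=I(\mathcal A_n(Z_{-U});U\mid Z).$$

**Theorem 1.2.** *For every class $\mathcal H$ of VC dimension $d$, there are a proper learner $\mathcal A$ and an interpolating learner $\mathcal A'$ with the following property. For every realizable $\mathcal D$ and every $N\ge d$, writing $\Lambda_N=d\log\frac{e(N+1)}{d}$,*
$$\sum_{n=1}^N\frac{\mathrm{CMI}_n(\mathcal A)}{n}\le\sum_{n=1}^N\mathrm{LOO}_n(\mathcal A)\le5\Lambda_N,\qquad \sum_{n=1}^N\hat R_n(\mathcal A)\le9\Lambda_N,$$
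$$\sum_{n=1}^N R_n(\mathcal A)\le7\Lambda_N,\qquad \sum_{n=1}^N\frac{\mathrm{CMI}_n(\mathcal A')}{n}\le16\Lambda_N .$$

These are the bounds one would obtain by summing the conjecture of [2] over $n$. Summing the bound of [1] gives order $d\log^2N$ instead.

Theorem 1.2 implies that, for each realizable $\mathcal D$ and each $\delta\in(0,1)$,
$$\mathrm{CMI}_n(\mathcal A)+n\hat R_n(\mathcal A)\le14d/\delta$$
for all $n$ outside a set of upper logarithmic density at most $\delta$. At those sample sizes, (1) certifies a risk of $O(d/(\delta n))$. The learner depends on none of $\mathcal D$, $N$ and $\delta$.

Section 2 shows that leave-one-out CMI controls CMI. Section 3 defines the learner and analyzes it at a single sample size. Section 4 proves Theorem 1.2.

Section 5 gives two lower bounds. First, the factor $1/\delta$ is necessary for proper learners, already when $d=1$. Second, there are classes on which every one-inclusion graph algorithm has CMI $\Omega(d\log(n/d))$, whatever its probability assignment. For non-evaluated CMI, this answers the first question of Open Problem 3 in [4].

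We do not settle whether an improper learner can have CMI $O(d)$ and empirical risk $O(d/n)$ at *every* sample size.

### 1.2. Related Work

Bounds on CMI that do not grow with $n$ are known for classes with a stable compression scheme or a finite star number [3]. The first route cannot give $O(d)$ in general, because the stable sample compression conjecture is false [6]. Non-evaluated leave-one-out CMI was also studied by Rammal et al. [7].

Our proof uses several existing ideas.

- Representing each labeling of the sample by its first hypothesis in a fixed order is the device behind the $d\log n$ bound of [1].
- Exponential weights over the labelings of a sample are familiar from PAC-Bayes theory with exchangeable priors [8, 9].
- Telescoping a log-partition function is the standard analysis of weighted majority [10]. Haussler, Kearns and Schapire [11] use it to bound the cumulative risk of the Gibbs algorithm when the target is drawn from a known prior.
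- The weighted count of one-inclusion edges goes back to Haussler [12].

What is new is the way these ideas combine. The set of representatives grows with the sample, so there is no fixed prior to telescope against. We show that every new representative enters along an edge of the one-inclusion graph. The same edge count then bounds both the growth of the partition function and the information leaked by the changing set.

### 1.3. Notation

Logarithms are natural and $[n]=\{1,\dots,n\}$. For a sequence $z$, the sequence $z_{-i}$ omits the $i$th entry. The *upper logarithmic density* of $E\subseteq\mathbb N$ is
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in E,\ n\le N}\frac1n.$$
A learner is *symmetric* if the law of its output does not depend on the order of the sample.

If $W$ has conditional law $P_u$ given $U=u$, then for every probability measure $Q$,
$$I(W;U)\le\mathbb E\,\mathrm{KL}(P_U\,\|\,Q),\tag{2}$$
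with equality when $Q$ is the law of $W$.

We assume that $\mathcal X$ is countable, so that all our learners are measurable. The proofs apply unchanged on any space where the learners we construct are measurable.

## 2. From Leave-One-Out CMI to CMI

We begin with two elementary reductions.

**Theorem 2.1.** *If $\mathcal A$ is symmetric, then $\mathrm{CMI}_n(\mathcal A)\le n\,\mathrm{LOO}_n(\mathcal A)$.*

*Proof.* Let $Q_s$ be the law of the output on a sample $s$. For $z\in\mathcal Z^{n+1}$, put $M_z=\frac1{n+1}\sum_uQ_{z_{-u}}$. By symmetry, exchangeability and the equality case of (2),
$$\mathrm{LOO}_n(\mathcal A)=\mathbb E\,\mathrm{KL}(Q_{Z_{-u}}\|M_Z)\quad\text{for each }u\in[n+1].$$

Let $W=\mathcal A_n(S_n)$. The chain rule and the independence of the selector bits give
$$I(W;\tilde U\mid\tilde Z)=\sum_{i=1}^n I(W;\tilde U_i\mid\tilde Z,\tilde U_{<i})\le\sum_{i=1}^nI(W;\tilde U_i\mid\tilde Z,\tilde U_{-i}).$$

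Fix $i$. Let $Z$ list the two entries of column $i$, followed by the $n-1$ selected entries of the other columns. Then $Z\sim\mathcal D^{n+1}$, and $Z$ is determined by $(\tilde Z,\tilde U_{-i})$. Depending on $\tilde U_i$, the law of $W$ is $Q_{Z_{-1}}$ or $Q_{Z_{-2}}$. Applying (2) with $Q=M_Z$ bounds the $i$th term by $\mathrm{LOO}_n(\mathcal A)$. ∎

Given a learner $\mathcal A$, let $\mathcal A'$ run $\mathcal A$ and then flip the prediction at each training input that is misclassified. On realizable data, $\mathcal A'$ is interpolating.

**Lemma 2.2.** *If $\mathcal D$ is realizable, then*
$$\mathrm{CMI}_n(\mathcal A')\le\mathrm{CMI}_n(\mathcal A)+n\big(R_n(\mathcal A)+\hat R_n(\mathcal A)\big)\log2 .$$

*Proof.* Let $W=\mathcal A_n(S_n)$. Let $T$ be the set of columns of $\tilde Z$ in which $W$ misclassifies at least one entry. The set $T$ is determined by $(W,\tilde Z)$, and $\mathbb E|T|\le n(R_n+\hat R_n)$.

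Put $V=(\tilde U_i)_{i\in T}$. The output of $\mathcal A'$ is a function of $(W,\tilde Z,V)$. Hence
$$\mathrm{CMI}_n(\mathcal A')\le I(W;\tilde U\mid\tilde Z)+\mathrm H(V\mid W,\tilde Z)\le\mathrm{CMI}_n(\mathcal A)+\mathbb E|T|\log2.\qquad∎$$

## 3. A Connection with the One-Inclusion Graph

Fix a well-ordering of $\mathcal H$. For a sample $s$, let $\mathcal H[s]$ consist of the hypotheses that come first among all hypotheses with the same values on the inputs of $s$. Thus $\mathcal H[s]$ contains exactly one representative of each labeling that $\mathcal H$ induces on those inputs. For the empty sample, it contains only the first element of $\mathcal H$.

Deleting an example can only merge labelings. Therefore
$$\mathcal H[z_{-i}]\subseteq\mathcal H[z]\quad\text{for all } z \text{ and } i.\tag{3}$$

**Definition 3.1.** Let $m_s(h)$ be the number of entries of $s$ that $h$ misclassifies. Put
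$$\Phi(s)=\sum_{h\in\mathcal H[s]}2^{-m_s(h)},\qquad Q_s(h)=\frac{2^{-m_s(h)}}{\Phi(s)}\quad(h\in\mathcal H[s]).$$
On input $s$, the learner $\mathcal A$ outputs a draw from $Q_s$.

This learner is proper and symmetric. In this section and the next, $R_n$, $\hat R_n$, $\mathrm{LOO}_n$ and $\mathrm{CMI}_n$ refer to it unless another learner is named.

For $z\in\mathcal Z^{n+1}$, the *one-inclusion graph* has vertex set $\mathcal H[z]$. Two vertices are adjacent if their labelings of $z$ differ in exactly one coordinate. Haussler, Littlestone and Warmuth [13] proved that the edges can be oriented so that every out-degree is at most $d$.

Adding the example $z_i$ to $z_{-i}$ changes the learner in two ways. It halves the weight of the hypotheses that misclassify $z_i$, and it creates new representatives. We measure these effects by
$$r_i=Q_{z_{-i}}\{h:h\text{ misclassifies }z_i\},\qquad e_i=Q_z\big(\mathcal H[z]\setminus\mathcal H[z_{-i}]\big).$$
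The average of the $r_i$ is the leave-one-out error. The $e_i$ are controlled by the one-inclusion graph.

**Lemma 3.2.** *For every $z\in\mathcal Z^{n+1}$, we have $e_i\le2/3$ for each $i$, and $\sum_{i=1}^{n+1}e_i\le2d$.*

*Proof.* Let $h\in\mathcal H[z]\setminus\mathcal H[z_{-i}]$. Let $g\in\mathcal H[z_{-i}]$ be the representative that agrees with $h$ on $z_{-i}$. By (3), $g$ and $h$ are distinct members of $\mathcal H[z]$. Their labelings of $z$ therefore differ, and they can differ only in coordinate $i$. So $\{g,h\}$ is an edge and $|m_z(g)-m_z(h)|=1$. In particular,
$$Q_z(h)\le2\min\{Q_z(g),Q_z(h)\}.\tag{4}$$

For fixed $i$, the map $h\mapsto g$ is injective, since a vertex has at most one neighbor in each coordinate. Summing (4) over $h$ gives $e_i\le2(1-e_i)$, which is the first claim.

Each edge arises from at most one pair $(i,h)$. Orient the edges with out-degrees at most $d$, and bound the minimum in (4) by the mass of the tail. This gives
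$$\sum_ie_i\le2\sum_{\text{edges }\{g,h\}}\min\{Q_z(g),Q_z(h)\}\le2\sum_{h\in\mathcal H[z]}\mathrm{outdeg}(h)\,Q_z(h)\le2d.\qquad∎$$

Write
$$F_n=\mathbb E\log\Phi(S_n),\qquad\gamma_n=\min\Big\{1,\frac d{n+1}\Big\}.$$
Since $2^{-n}\le\Phi(S_n)\le2^n$, each $F_n$ is finite.

**Theorem 3.3.** *For every distribution $\mathcal D$, realizable or not, and every $n\ge0$,*
$$\mathrm{LOO}_n\le\tfrac15R_n+3.3\,\gamma_n,\tag{5}$$
$$\tfrac16R_n\le\hat R_{n+1}\le R_n+2\gamma_n,\tag{6}$$
$$R_n\le2(F_n-F_{n+1})+6.6\,\gamma_n.\tag{7}$$

*Proof.* Fix $z\in\mathcal Z^{n+1}$ and $i\in[n+1]$. Computing $\sum_{h\in\mathcal H[z_{-i}]}2^{-m_z(h)}$ in two ways gives
$$\Phi(z)\,(1-e_i)=\Phi(z_{-i})\,(1-r_i/2).\tag{8}$$
Put $b_i=-\log(1-e_i)$. Then
$$\log\frac{\Phi(z)}{\Phi(z_{-i})}=\log(1-r_i/2)+b_i\le-\frac{r_i}2+b_i.\tag{9}$$

By convexity, $-\log(1-t)\le(\tfrac32\log3)\,t$ on $[0,2/3]$. Take $z=Z$ and $i=U$ as in Definition 1.1. Lemma 3.2 gives
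$$\mathbb E\,e_U\le2\gamma_n,\qquad\mathbb E\,b_U\le(3\log3)\gamma_n\le3.3\,\gamma_n.$$
Also $\mathbb E\,r_U=R_n$, because $Z_U$ is independent of $Z_{-U}$. Taking expectations in (9) proves (7).

By (3), $Q_{z_{-i}}$ is absolutely continuous with respect to $Q_z$. Using (9),
$$\mathrm{KL}(Q_{z_{-i}}\|Q_z)=r_i\log2+\log\frac{\Phi(z)}{\Phi(z_{-i})}\le\Big(\log2-\frac12\Big)r_i+b_i.$$
Apply (2) conditionally on $Z$, with $Q=Q_Z$. Since $\log2-\frac12<\frac15$, this proves (5).

Finally, consider the members of $\mathcal H[z_{-i}]$ that misclassify $z_i$. By (8), their mass under $Q_z$ is
$$(1-e_i)\frac{r_i/2}{1-r_i/2}\in\Big[\frac{r_i}6,\ r_i\Big].$$
The new representatives have total mass $e_i$. Hence
$$r_i/6\le Q_z\{h:h\text{ misclassifies }z_i\}\le r_i+e_i.$$
At $z=Z$ and $i=U$, the middle term has expectation $\hat R_{n+1}$. This proves (6). ∎

**Remark 3.4.** Theorems 2.1 and 3.3 give, for every $\mathcal D$ and every $n\ge1$,
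$$\mathrm{CMI}_n\le3.3\,d+1.2\,n\hat R_{n+1}.$$
So the learner reveals $O(d)$ nats, plus a constant amount for each expected training error. Any logarithmic factor in its CMI must also appear in its training error.

## 4. An Optimal Bound at Most Sample Sizes

*Proof of Theorem 1.2.* Let $\mathcal A$ be the learner of Definition 3.1, and let $\mathcal A'$ be its interpolating version from Section 2.

We have $F_0=0$. Since $\mathcal D$ is realizable, almost surely some hypothesis fits $S_{N+1}$. Its representative contributes $1$ to $\Phi(S_{N+1})$, so $F_{N+1}\ge0$. Moreover,
$$\sum_{n=0}^N\gamma_n\le d+d\log\frac{N+1}d=\Lambda_N.$$
Summing (7) therefore gives
$$\sum_{n=0}^NR_n\le2(F_0-F_{N+1})+6.6\,\Lambda_N\le6.6\,\Lambda_N.$$

Inequalities (5) and (6) now yield
$$\sum_{n=1}^N\mathrm{LOO}_n\le4.62\,\Lambda_N,\qquad\sum_{n=1}^N\hat R_n\le8.6\,\Lambda_N.$$
Theorem 2.1 gives $\mathrm{CMI}_n/n\le\mathrm{LOO}_n$. Finally, Lemma 2.2 gives
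$$\sum_{n=1}^N\frac{\mathrm{CMI}_n(\mathcal A')}n\le(4.62+15.2\log2)\,\Lambda_N\le16\,\Lambda_N.\qquad∎$$

**Corollary 4.1.** *Let $\mathcal D$ be realizable and let $\delta\in(0,1)$. Let $E$ be either of the sets*
$$\{n:\mathrm{CMI}_n(\mathcal A)+n\hat R_n(\mathcal A)>14d/\delta\},\qquad\{n:\mathrm{CMI}_n(\mathcal A')>16d/\delta\}.$$
*Then, for every $N\ge d$,*
$$\sum_{n\in E,\ n\le N}\frac1n\le\delta\log\frac{e(N+1)}d.$$
*In particular, $E$ has upper logarithmic density at most $\delta$, and*
$$\liminf_{n\to\infty}\big(\mathrm{CMI}_n(\mathcal A)+n\hat R_n(\mathcal A)\big)\le14d,\qquad\liminf_{n\to\infty}\mathrm{CMI}_n(\mathcal A')\le16d.$$

*Proof.* Apply Markov's inequality, with weights $1/n$, to Theorem 1.2. The complement of $E$ is then infinite for every $\delta<1$. Letting $\delta\uparrow1$ gives the last claims. ∎

**Remark 4.2 (A minimax form).** Draw the sample size $n$ from $\{N+1,\dots,N^2\}$ with probability proportional to $1/n$. Theorem 1.2 shows that, as $N\to\infty$,
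$$\sup_{\mathcal D\text{ realizable}}\ \mathbb E_n\big[\mathrm{CMI}_n+n\hat R_n\big]\le(28+o(1))\,d.$$
The conjectured bounds thus hold in expectation against an adversary who must choose $\mathcal D$ before this draw.

**Remark 4.3 (The exceptional sample sizes).** The learner is never worse in order than the bound of [1]. The entropy of $Q_s$ equals $\log\Phi(s)+\mathbb E_{h\sim Q_s}[m_s(h)]\log2$, and $\Phi(s)\ge1$ on realizable samples. By the Sauer–Shelah lemma, this entropy is at most $d\log(en/d)$ for $n\ge d$. Hence $n\hat R_n\le d\log_2(en/d)$, and Remark 3.4 gives $\mathrm{CMI}_n=O(d\log(en/d))$ for all $n\ge d$.

**Remark 4.4 (Stability).** By (8), every $h\in\mathcal H[z_{-i}]$ that classifies $z_i$ correctly satisfies $Q_z(h)\ge(1-e_i)Q_{z_{-i}}(h)$. The total variation distance between $Q_z$ and $Q_{z_{-i}}$ is therefore at most $r_i+e_i$. Along a realizable i.i.d. sequence of examples, it follows that
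$$\sum_{n=0}^N\mathbb E\,\mathrm{TV}(Q_{S_n},Q_{S_{n+1}})\le9\Lambda_N.$$

## 5. Lower Bounds

### 5.1. The exceptional set for proper learners

The lower bound used in [3] shows that the exceptional set of a proper learner cannot always be empty. We show that the tradeoff in Corollary 4.1 also has the right order in $\delta$. The construction repeats the coupon-collector argument of [14] at infinitely many scales.

**Theorem 5.1.** *For every sufficiently large integer $M$, there is a class of VC dimension one with the following property. For every proper learner $\mathcal B$, there is a realizable $\mathcal D$ such that the set*
$$\Big\{n:\ nR_n(\mathcal B)\ge\frac{\log M}{32}\Big\}$$
*has upper logarithmic density at least $\frac{\log2}{24\log M}$.*

By (1), on this set $\mathrm{CMI}_n(\mathcal B)+n\hat R_n(\mathcal B)\ge(\log M)/96$.

*Proof.* Let $\mathcal X$ be the set of finite strings over $[M]$. For $\omega\in[M]^{\mathbb N}$, let $h_\omega$ be the indicator of the prefixes of $\omega$. Two incomparable strings cannot both have label $1$, and a string cannot have label $1$ while one of its prefixes has label $0$. So the class has VC dimension one.

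Put $p_j=M^{-3j}$. For each $j\ge1$, let $\mathcal D_\omega$ give mass $p_j$ to each string $\omega_1\cdots\omega_{j-1}k$ with $k\ne\omega_j$. The remaining mass goes to the empty string, and the labels are given by $h_\omega$. Draw $\omega$ with independent uniform entries.

Let
$$T_j=\{n:\tfrac14\log M\le np_j\le\tfrac12\log M\}.$$
These sets are disjoint, and their union $T$ has logarithmic density $\tau=\frac{\log2}{3\log M}$. Fix $n\in T_j$. We bound the probabilities of two bad events.

- *The sample contains a string longer than $j$.* Such strings have total mass at most $p_j/M^2$, so the probability is at most $(\log M)/(2M^2)$.
- *The sample contains all $M-1$ supported strings of length $j$.* Each is missing with probability $(1-p_j)^n\ge M^{-0.55}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none is missing is at most $M^{0.55}/(M-1)$.

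For large $M$, with probability at least $1/2$ neither event occurs. In that case, condition on the sample and on $\omega_1,\dots,\omega_{j-1}$. Then $\omega_j$ is uniform over those $k$ for which $\omega_1\cdots\omega_{j-1}k$ is missing from the sample, and there are at least two of them.

Let $g_n(\omega)$ be the probability under $\mathcal D_\omega$ that $\mathcal B_n$ outputs some $h_{\omega'}$ with $\omega'_1\cdots\omega'_j\ne\omega_1\cdots\omega_j$. We have shown that $\mathbb E\,g_n(\omega)\ge1/4$. Such an output errs on the shortest prefix of $\omega'$ that is not a prefix of $\omega$. That string has mass at least $p_j$, so
$$nR_n(\mathcal B)\ge\tfrac14\,g_n(\omega)\log M.$$

By the reverse Fatou lemma, some $\omega$ satisfies
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in T,\ n\le N}\frac{g_n(\omega)}n\ge\frac\tau4.$$
The terms with $g_n(\omega)<1/8$ contribute at most $\tau/8$. Since $g_n\le1$, the set $\{n\in T:g_n(\omega)\ge1/8\}$ has upper logarithmic density at least $\tau/8$. ∎

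### 5.2. The one-inclusion graph algorithm

Our learner uses the one-inclusion graph only in its analysis. We now show that CMI cannot certify the optimal rate for the one-inclusion graph *algorithm*.

Say that a learner *respects unanimity* if its output $f$ satisfies $f(x)=y$ whenever all hypotheses consistent with the sample give $x$ the label $y$. In that situation, exactly one vertex of the one-inclusion graph is consistent with the sample. Every one-inclusion graph algorithm therefore respects unanimity. This holds for every probability assignment, and however the random predictions at different test points are coupled.

**Theorem 5.2.** *There are constants $c,C>0$ such that, for all $d\ge2$ and $n\ge Cd$, there is a class of VC dimension at most $d$ with the following property. Every learner $\mathcal B$ that respects unanimity has*
$$\mathrm{CMI}_n(\mathcal B)\ge c\,d\log(n/d)$$
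*for some realizable distribution.*

*Proof.* Let $r=\lfloor d/2\rfloor$ and $m=\lfloor\sqrt{n/r}\rfloor$. We take $C$ large enough that $m\ge10$.

*The class.* The domain consists of a point $\circ$ and all pairs $(b,A)$, where $b\in[r]$ and $A\subseteq[m]$ has one or two elements. We call $b$ the *block* of the point. For $J\in[m]^r$, define
$$h_J(\circ)=0,\qquad h_J(b,A)=\mathbb 1[J_b\in A].$$
Shattering three points of one block would require four values of $J_b$ that give the first point label $1$. There are at most two such values, so the VC dimension is at most $2r$.

*The distributions.* Define $q$ by $(1-q)^n=1/(2m)$. Then
$$(1-q)\log(2m)\le nq\le\log(2m).$$
In particular, $rmq\le\log(2m)/m\le1$ and $q\le1/2$. With $t=\lfloor nq\rfloor$, we get $t\ge\frac14\log(n/r)-1$.

Let $\mathcal D_J$ give mass $q$ to each point $(b,\{k\})$ with $k\ne J_b$, and the remaining mass to $\circ$. All labels are $0$, so $h_J$ realizes $\mathcal D_J$. Draw $J$ uniformly, and let $f=\mathcal B_n(S_n)$.

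*Decoding a missing point.* For each block $b$, form the graph on $[m]$ whose edges are the two-element sets $A$ with $f(b,A)=1$. If this graph has vertices of degree at least three, let $L_b(f)$ be the set of them. Otherwise, let $L_b(f)$ be the set of non-isolated vertices. In either case, replace $L_b(f)$ by the empty set if it has more than four elements.

Let $E_b$ be the event that exactly one supported point $(b,\{K\})$ of block $b$ is missing from $S_n$. A union bound gives
$$\Pr(E_b)\ge(m-1)(1-q)^n-(m-1)(m-2)(1-2q)^n\ge\frac{m-1}{2m}-\frac14\ge\frac15.$$

On $E_b$, every consistent hypothesis has $b$th coordinate $J_b$ or $K$. By unanimity, the graph contains the edge $\{J_b,K\}$, and every edge meets this pair. Every other vertex therefore has degree at most two. So either $L_b(f)$ is a nonempty subset of $\{J_b,K\}$, or it consists of $J_b$, $K$ and at most two further vertices. In both cases it meets $\{J_b,K\}$.

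The event $E_b$ and the unordered pair $\{J_b,K\}$ are determined by $S_n$. Given $S_n$, each member of the pair is equally likely to be $K$, independently of $f$. Hence
$$\Pr(E_b\text{ and }K\in L_b(f))\ge1/10.$$

Given $J$, the unselected half of $\tilde Z$ is independent of $(S_n,f)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So that half contains $(b,\{K\})$ at least $t$ times with conditional probability at least $1/2$.

Let $Y=Y(f,\tilde Z,\tilde U)$ count the blocks $b$ for which some $k\in L_b(f)$ has the following two properties:

- the point $(b,\{k\})$ occurs at least $t$ times in $\tilde Z$;
- none of these occurrences is selected by $\tilde U$.

We have shown that $\mathbb E\,Y\ge r/20$.

*The information bound.* Fix $f$ and $\tilde Z$, and let $\tilde U'$ be a fresh uniform selector. Any $\ell$ distinct points that each occur at least $t$ times occupy at least $\ell t/2$ columns. The selector $\tilde U'$ avoids all of them with probability at most $2^{-\ell t/2}$. Each list $L_b(f)$ has at most four elements. So any $\ell$ given blocks are all counted by $Y(f,\tilde Z,\tilde U')$ with probability at most $(4\cdot2^{-t/2})^\ell$.

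Put $a=2^{t/2}$. Expanding over sets of blocks gives
$$\mathbb E_{\tilde U'}(1+a)^{Y(f,\tilde Z,\tilde U')}\le\sum_{\ell=0}^r\binom r\ell a^\ell\big(4\cdot2^{-t/2}\big)^\ell=5^r.$$
The Donsker–Varadhan inequality, applied conditionally on $(J,\tilde Z)$, now yields
$$I(f;\tilde U\mid\tilde Z,J)\ge\log(1+a)\,\mathbb E\,Y-r\log5\ge r\Big(\frac{t\log2}{40}-\log5\Big).$$
The left side is the average over $J$ of the CMI under $\mathcal D_J$. For large $C$, the right side is at least $c\,d\log(n/d)$. ∎

**Remark 5.3.** With a suitable probability assignment, evaluated leave-one-out CMI certifies a risk of $O(d/n)$ for the one-inclusion graph algorithm on these same classes [4]. Theorem 5.2 does not apply to evaluated CMI, because the decoder reads the classifier at points outside the support of the distribution.

## 6. Conclusion

For every VC class and every realizable distribution, the CMI of a proper learner certifies the rate $O(d/n)$ at most sample sizes. The logarithmic factor in the worst-case bounds can affect only a small fraction of the scales of any one distribution. Leave-one-out CMI makes this visible, because it compares consecutive sample sizes and its bounds can be summed over $n$.

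**Open problems.**

1. Can an improper learner remove the exceptional set while keeping CMI $O(d)$? By Theorem 5.2, such a learner must sometimes contradict every hypothesis consistent with its sample.
2. Can Theorem 1.2 be achieved by a learner that is both proper and interpolating?
3. Does every VC class have a one-inclusion graph algorithm with out-degree at most $d$ and *evaluated* CMI $O(d)$?
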